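# ON THE LIMITS OF THE STOCHASTIC FISTA ON A FIXED PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Salim and Hachem proved that the stochastic FISTA with steps $\gamma_n$ of order $n^{-3/2}$ has expected error $\mathcal O(\log n/\sqrt n)$, and they gave an almost sure bound when $\sum n^2\gamma_n^2<\infty$. This paper determines how far these results can be improved when the problem is fixed and the constants may depend on the problem and on the run. The steps are deterministic and non-increasing. The lower bounds come from smooth convex functions on the plane, with additive Gaussian noise.

For the steps of order $n^{-3/2}$, and noise with bounded moments of all orders, the error on every finite-dimensional problem is $o(\log n/\sqrt n)$, almost surely and in expectation. Every prescribed sequence of smaller order than $\log n/\sqrt n$ fails, with probability one, on some planar problem. Among all step choices, a decreasing rate $\varepsilon_n\to0$ can be guaranteed almost surely if and only if $\sum(n\varepsilon_n)^{-2}<\infty$. In particular, the iterated logarithm rate is out of reach.

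***Index Terms***— FISTA, Stochastic optimization, Lower bounds, Almost sure convergence

## 1. INTRODUCTION

A common task in statistical learning is to solve

$$\min_{x\in\mathsf X}\ H(x)=F(x)+G(x),\qquad F(x)=\mathbb E f(\xi,x),\tag{1}$$

where $\mathsf X$ is a Euclidean space, $F$ is convex and smooth, $G$ is convex, and only i.i.d. copies $(\xi_n)$ of $\xi$ are available. The stochastic version of FISTA [2] starts from $x_0=y_0$ and iterates

$$x_n=\operatorname{prox}_{\gamma_nG}\big(y_{n-1}-\gamma_n\nabla f(\xi_n,y_{n-1})\big),\qquad y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\tag{2}$$

with $t_n=(n+r-2)/(r-1)$ and $r\ge3$. Write $\Delta(x)=H(x)-\min H$ and $\Delta_n=\Delta(x_n)$.

Using the Lyapunov function of [3], Salim and Hachem [1] obtained two guarantees for runs of unlimited length. If $r>3$ and $\sum n^2\gamma_n^2<\infty$, then $n^2\gamma_n\Delta_n$ is almost surely (a.s.) bounded. For their recommended steps $\gamma_n\propto(n+r-2)^{-3/2}$, which narrowly violate this summability condition, $\mathbb E\Delta_n=\mathcal O(\log n/\sqrt n)$.

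Both the condition and the logarithm arise from adding up all the noise received since the first iteration. On a fixed problem with light-tailed noise, one might expect old noise to be forgotten, leaving at most an iterated logarithm. We show that this expectation is false already in the plane, with Gaussian noise.

Our example is a sum of smoothed distances to nested wedges, with rapidly decreasing weights. The noise scatters the iterate inside one wedge, and the next wedge is placed where the iterate is unlikely to be. The slope leading to the new wedge is so small that, by the time it can be detected, the iterate has almost stopped moving. For the recommended steps, we also prove a matching upper bound under a moment assumption. It shows that the example needs both a second dimension and an unbounded set of minimizers.

Upper bounds related to those of [1] appear in [4, 5, 6]. The closest lower bound is due to Li, Chen and Wang [7], who study the stochastic gradient algorithm (SGD). The ratio $S_n/A_n$ of Theorem 1 and the series of Theorem 3 already appear in their work. They rule out bounds that hold *uniformly over a class* of functions, so the hard function may change with $n$. This leaves room for better rates on each individual problem, which is the kind of guarantee given in [1, Theorem 1] and [5]. We close that gap with one function and with probability one, for FISTA as well as SGD. Dimension one suffices in [7], whereas for FISTA it provably does not suffice here.

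Two recent papers give lower bounds on fixed problems. Hinder and Jiang [8] nest hard instances to show that $o(n^{-1/2})$ cannot be improved in stochastic Lipschitz convex optimization. Our construction also nests instances, and reaches the logarithmic factors above that level. Ou, Paudice and Wang [9] prove an a.s. barrier of order $n^{-1/3}$, up to logarithms, for SGD on a smooth planar problem. Their example covers adaptive steps, but it relies on heavy-tailed noise, and the stochastic FISTA is not subject to that barrier. Finally, hiding a slope in the noise is a classical lower bound technique, see *e.g.* [10].

## 2. CONVERGENCE RATES AND THEIR LIMITS

The first assumption is the setting of [1], with the variance bound in the form used in its proofs.

**Assumption 1.** The function $G$ is convex, proper and lower semicontinuous. Each $f(s,\cdot)$ is convex and differentiable, $\nabla F$ is $L$-Lipschitz, and $H$ has a minimizer. For every $x$, the noise $\nabla f(\xi,x)-\nabla F(x)$ is centered and has second moment at most $\sigma^2$.

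**Assumption 2.** The sequences $(\gamma_n)$ and $(t_n/n)$ are deterministic, positive and non-increasing. Moreover $t_1=1$, $t_n\ge1$ and $t_{n+1}^2-t_{n+1}\le t_n^2$.

**Assumption 3.** For every $p\ge 2$, $\ \sup_x\mathbb E\|\nabla f(\xi,x)-\nabla F(x)\|^p<\infty$.

Assumption 2 covers the stochastic FISTA for every $r\ge3$, and SGD for $t_n\equiv1$. Set

$$\eta_n=\gamma_nt_n,\quad B_n=\gamma_nt_n^2,\quad A_n=\sum_{k\le n}\eta_k,\quad S_n=1+\sum_{k\le n}\eta_k^2,\quad R_n=\sqrt{S_n}.$$

The general bound of [1] reads $\mathbb E\Delta_n=\mathcal O(S_n/B_n)$. For FISTA with $\gamma_n\asymp n^{-a}$ and $0\le a<2$, the sequences $A_n$ and $B_n$ have the same order.

A *planar Gaussian problem* is one of the form

$$\mathsf X=\mathbb R^2,\quad G=0,\quad x_0=0,\quad f(\xi,x)=F(x)+\langle\xi,x\rangle,\quad \xi\sim\mathcal N(0,I_2).\tag{3}$$

**Theorem 1.** Let Assumption 2 hold, with $A_n\to\infty$. Let $(\varepsilon_n)$ be a positive sequence such that $\varepsilon_n=o(R_n)$ and $\liminf_n\varepsilon_nA_n/S_n=0$. For every $L>0$, there is a convex Lipschitz function $F$, with an $L$-Lipschitz gradient and a minimizer in the closed unit ball, such that on problem (3)

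$$\limsup_n\frac{\Delta_n}{\varepsilon_n}=\infty\ \text{ a.s.},\qquad\text{and}\qquad\limsup_n\frac{\mathbb E\Delta_n}{\varepsilon_n}=\infty.\tag{4}$$

The function $F$ depends on the sequences $(\gamma_n)$, $(t_n)$ and $(\varepsilon_n)$. The condition $\varepsilon_n=o(R_n)$ holds whenever $\varepsilon_n\to0$.

**Theorem 2.** Consider the stochastic FISTA with $r\ge3$ and the steps of [1], namely $\gamma_n=\gamma_1t_n^{-3/2}$, where $2L\gamma_1\le1$.

(i) Under Assumptions 1 and 3, $\Delta_n=o(\log n/\sqrt n)$ a.s., and $\mathbb E\Delta_n=o(\log n/\sqrt n)$.

(ii) For every positive sequence $\varepsilon_n=o(\log n/\sqrt n)$, (4) holds on some planar Gaussian problem satisfying these assumptions.

(iii) Under Assumptions 1 and 3, if $\dim\mathsf X=1$ or if $\arg\min H$ is bounded, then $\Delta_n=o((\log n)^\theta/\sqrt n)$ a.s. for every $\theta>0$.

**Theorem 3.** Fix $L>0$ and $r\ge3$, and consider the stochastic FISTA on the problems satisfying Assumption 1.

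(i) Let $(\gamma_n)$ be deterministic and non-increasing, with $2L\gamma_1\le1$ and $\inf_n n^2\gamma_n>0$. Then $(n^2\gamma_n\Delta_n)$ is a.s. bounded on every problem if and only if $\sum n^2\gamma_n^2<\infty$.

(ii) Let $\varepsilon_n>0$ decrease to $0$. There are deterministic, positive, non-increasing steps for which $\Delta_n=\mathcal O(\varepsilon_n)$ a.s. on every problem if and only if $\sum(n\varepsilon_n)^{-2}<\infty$.

In both parts, planar Gaussian problems suffice for necessity.

Part (i) shows that the summability condition of [1] is necessary whenever its conclusion keeps the error bounded. By part (ii), the rate $(\log n)^{1/2+\theta}/\sqrt n$ is attainable, while $\sqrt{\log n\,\log\log n/n}$ is not.

## 3. DERIVATION OF THE LOWER BOUNDS

We prove Theorems 1 and 3 in this section. Theorem 2(ii) is a special case of Theorem 1, since $S_n\asymp\log n$ and $A_n\asymp\sqrt n$ for those steps.

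### 3.1. Preliminaries

Set $z_0=x_0$, $v_k=t_k(x_k-x_{k-1})$ and $z_k=x_{k-1}+v_k$. Then

$$x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_k}{t_k},\qquad y_{k-1}=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_{k-1}}{t_k},\qquad z_k-x_k=\Big(1-\frac1{t_k}\Big)v_k.\tag{5}$$

In particular, $x_k$ and $y_k$ are deterministic convex combinations of $z_0,\dots,z_k$. The following pathwise form of the Lyapunov inequality of [1, 2, 3] is proved in Appendix 5.1.

**Lemma 4.** Let $2L\gamma_1\le1$, and run (2) with the gradient estimates $\nabla F(y_{k-1})+e_k$, where the vectors $e_k$ are arbitrary. For every $u\in\operatorname{dom}H$,

$$\begin{aligned}2B_k\Delta_k+\|z_k-u\|^2\le{}&2(B_k-\eta_k)\Delta_{k-1}+2\eta_k\Delta(u)+\|z_{k-1}-u\|^2\\&-2\eta_k\langle e_k,z_{k-1}-u\rangle+2\eta_k^2\|e_k\|^2,\end{aligned}\tag{6}$$

where the term in $\Delta_0$ is absent. If $G=0$, then also $F(x_k)\le F(y_{k-1})+\gamma_k\|e_k\|^2$.

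For a minimizer $u$, let $V_k(u)=2B_k\Delta_k+\|z_k-u\|^2$ and $V_0(u)=\|x_0-u\|^2$. Assumption 2 gives $B_k-\eta_k\le B_{k-1}$, so

$$V_k(u)\le V_{k-1}(u)-2\eta_k\langle e_k,z_{k-1}-u\rangle+2\eta_k^2\|e_k\|^2.\tag{7}$$

Since $\eta_k/k$ is non-increasing, $\eta_k\le2A_k/k$. Therefore

$$S_n-S_m\le4A_n^2/m\qquad(1\le m\le n).\tag{8}$$

If $A_n\to\infty$, letting $n$ and then $m$ tend to infinity shows that $R_n=o(A_n)$.

On problem (3), $z_k=z_{k-1}-\eta_k(\nabla F(y_{k-1})+\xi_k)$. With (5), this gives

$$x_n=-\sum_{k\le n}h_{n,k}\big(\nabla F(y_{k-1})+\xi_k\big),\qquad h_{n,k}=\eta_k\Big(1-\prod_{i=k}^n\big(1-\tfrac1{t_i}\big)\Big)\in[0,\eta_k].\tag{9}$$

As $t_i\le i$, the product is at most $(k-1)/n$. Thus $h_{n,k}\ge\eta_k/2$ for $k\le\lceil n/2\rceil$. Since $\eta_{2k-1}^2+\eta_{2k}^2\le8\eta_k^2$, we obtain

$$\sum_{k\le n}h_{n,k}^2\ge(S_n-1)/32.\tag{10}$$

### 3.2. Wedges

A *wedge* with apex $a\in\mathbb R^2$ is a set

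$$K=\{a+\tau(\cos\vartheta,\sin\vartheta):\tau\ge0,\ \vartheta\in I\},$$

where $I\subset[-\pi/4,\pi/4]$ is a closed interval of positive length. Let $\phi_K$ be the Moreau envelope of $\operatorname{dist}(\cdot,K)$. It equals $\psi(\operatorname{dist}(\cdot,K))$, where $\psi(\tau)=\tau^2/2$ for $\tau\le1$ and $\psi(\tau)=\tau-1/2$ otherwise. It is convex, and its gradient is $1$-Lipschitz and bounded by $1$. By convexity of $\psi$, for $0<\kappa\le1\le R$,

$$\operatorname{dist}(x,K)\ge\kappa R\ \Longrightarrow\ \phi_K(x)\ge\kappa^2R/2.\tag{11}$$

If a differentiable convex function $\Phi$ vanishes on $K$, then

$$\langle\nabla\Phi(x),\nu\rangle\le0\qquad\text{for all }x\in\mathbb R^2,\ \nu\in K-a.\tag{12}$$

To see this, let $\tau\to\infty$ in the inequality $0\ge\Phi(x)+\langle\nabla\Phi(x),a+\tau\nu-x\rangle$.

**Lemma 5.** Let $K$ be a wedge with apex $a$, and let $N\ge2$. There are $s>0$ and wedges $K^1,\dots,K^N\subset K$, with apexes within $1/N$ of $a$, such that $\|x-x'\|\ge s(1+\|x\|)$ whenever $x\in K^i$, $x'\in K^{i'}$ and $i\ne i'$.

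*Proof.* Take $N$ disjoint closed subintervals $I^i\subset I$ of positive length, separated by gaps of at least $\beta>0$. Let $K^i$ have angles $I^i$ and apex $a+\nu_i/N$, where $\nu_i$ is a unit vector with angle in $I^i$. For $x,x'$ as in the statement, $\|x-a\|\ge1/N$ and $\|x-x'\|\ge\|x-a\|\sin\beta$. The first inequality gives $1+\|x\|\le(1+N+N\|a\|)\|x-a\|$, and the result follows. ∎

Denote by $\mathbb P_\Phi$ the law of the iterates on problem (3) with $F=\Phi$. The next lemma is the main step. It says that a slope of size $\delta R_n/A_n$ is almost undetectable up to some time $l$, and that an iterate near $K$ at time $l$ barely moves between $l$ and $n$. Its proof is in Appendix 5.2.

**Lemma 6.** Let Assumption 2 hold, with $A_n\to\infty$ and $2L\gamma_1\le1$. Let $\Phi\ge0$ be convex and Lipschitz, have an $L$-Lipschitz gradient, and vanish on a wedge $K$. For every $\kappa\in(0,1)$, there are $\delta\in(0,1)$, $n_0$, and integers $l=l(n)\le n$ tending to infinity, with the following property. For all $n\ge n_0$ and every $C^1$ function $\Psi$ with $\sup\|\nabla\Psi\|\le\delta R_n/A_n$:

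(a) the laws of $(x_1,\dots,x_l)$ under $\mathbb P_\Phi$ and $\mathbb P_{\Phi+\Psi}$ are within $\kappa$ in total variation;

(b) $\mathbb P_{\Phi+\Psi}\big(\operatorname{dist}(x_l,K)\le\delta R_n\ \text{ and }\ \|x_n-x_l\|>\kappa R_n\big)\le\kappa$.

### 3.3. Proof of Theorem 1

Decrease $L$ if necessary, so that $2L\gamma_1\le1$. Set $c=1$ if $R_n\to\infty$, and $c=1/\sup_nR_n$ otherwise.

**Construction.** We build wedges $K_1\supset K_2\supset\cdots$ and weights $\lambda_j>0$. Let $K_1$ be any wedge with apex $0$, and let $\lambda_1=L/2$. Suppose that $F_j=\sum_{i\le j}\lambda_i\phi_{K_i}$ has been defined. It vanishes on $K_j$.

Apply Lemma 5 to $K_j$ with $N=2^j$. Fix a positive $\kappa<\min(2^{-j},c/8,sc/16)$, and apply Lemma 6 to $\Phi=F_j$, $K=K_j$ and this $\kappa$. Choose $n=n_j\ge n_0$ such that $l=l_j=l(n)$ is at least $j$ and

$$\lambda_{j+1}:=\frac{\delta R_n}{2A_n}\le\frac{\lambda_j}2,\qquad j\varepsilon_l\le\frac{\lambda_j\delta^2R_n}2,\qquad j\varepsilon_n\le\frac{\delta\kappa^2S_n}{4A_n}.\tag{13}$$

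The first two inequalities hold for all large $n$, because $R_n=o(A_n)$, $\varepsilon_l=o(R_l)$ and $R_l\le R_n$. The third holds for infinitely many $n$ by hypothesis.

The $2^j$ sets

$$E^i=\{x:\ 1+\|x\|\ge cR_n/2,\ \ \operatorname{dist}(x,K^i)\le2\kappa R_n\}$$

are pairwise disjoint. Indeed, projecting a common point on two of the wedges would give $4\kappa\ge s(c/2-2\kappa)\ge sc/4$, which is false. Choose $i$ with $\mathbb P_{F_j}(x_l\in E^i)\le2^{-j}$, and set $K_{j+1}=K^i$ and $E_j=E^i$.

Finally, let

$$F=\sum_{j\ge1}\lambda_j\phi_{K_j}.$$

The apexes converge to a point of the closed unit ball that lies in every $K_j$. Since $\sum\lambda_j\le L$, the function $F$ is finite, convex and Lipschitz, its gradient is $L$-Lipschitz, and it attains its minimum $0$ at that point. From now on, probabilities refer to $\mathbb P_F$.

**The error at stage $j$.** The gradient of $F-F_j$ is bounded by $2\lambda_{j+1}=\delta R_n/A_n$, so Lemma 6 applies to $\Psi=F-F_j$. Let $\mathcal B_j$ be the union of $\{x_l\in E_j\}$ and the event in Lemma 6(b). Then $\mathbb P(\mathcal B_j)\le3\cdot2^{-j}$.

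Let $\mathcal G_j=\{1+\|x_n\|\ge cR_n\}$. On $\mathcal G_j\setminus\mathcal B_j$ there are two cases.

- If $\operatorname{dist}(x_l,K_j)>\delta R_n$, then (11) gives $\Delta_l\ge\lambda_j\delta^2R_n/2$.
- Otherwise $\|x_n-x_l\|\le\kappa R_n$, so $1+\|x_l\|\ge cR_n/2$. As $x_l\notin E_j$, we have $\operatorname{dist}(x_l,K_{j+1})>2\kappa R_n$, and hence $\operatorname{dist}(x_n,K_{j+1})>\kappa R_n$. By (11), $\Delta_n\ge\lambda_{j+1}\kappa^2R_n/2=\delta\kappa^2S_n/(4A_n)$.

In both cases, (13) yields

$$\frac{\Delta_{l_j}}{\varepsilon_{l_j}}+\frac{\Delta_{n_j}}{\varepsilon_{n_j}}\ge j\qquad\text{on }\mathcal G_j\setminus\mathcal B_j.\tag{14}$$

**Conclusion.** If $(R_n)$ is bounded, every $\mathcal G_j$ is the sure event. Suppose that $R_n\to\infty$. The angle intervals of the $K_j$ are nested, so some unit vector $\nu$ has its angle in all of them. By (12), $\langle\nabla F,\nu\rangle\le0$ everywhere. Then (9) gives

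$$\langle x_n,\nu\rangle\ge w_n:=-\sum_{k\le n}h_{n,k}\langle\xi_k,\nu\rangle.$$

By (10), $w_n$ is a centered Gaussian variable with variance at least $(S_n-1)/32$. Thus $\liminf_n\mathbb P(w_n\ge2R_n)>0$. The variable $\limsup_jw_{n_j}/R_{n_j}$ is tail measurable, because $h_{n,k}\le\eta_k$ and $R_n\to\infty$. By Kolmogorov's zero-one law, it is at least $2$ a.s.

In either case, $\liminf_j\mathbb P(\mathcal G_j)>0$, and a.s. infinitely many $\mathcal G_j$ occur. By the Borel–Cantelli lemma, a.s. only finitely many $\mathcal B_j$ occur. Both claims in (4) now follow from (14). ∎

**Remark.** For SGD, Theorem 1 holds for all bounded deterministic steps $\gamma_n\ge0$ with $A_n\to\infty$, monotone or not. Indeed $h_{n,k}=\gamma_k$, and $S_n\le1+A_n\sup_k\gamma_k$ gives $R_n=o(A_n)$. For small $L$, the maps $x\mapsto x-\gamma_k\nabla F_j(x)$ are nonexpansive. The runs on $F_j$ and $F$ with the same noise therefore differ by at most $\delta R_n$ at time $n$. The proof above then applies without Lemma 6, with $\delta=\kappa$ and with the $n$-th iterate of the run on $F_j$ in place of $x_l$. Only the second case is needed.

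### 3.4. Proof of Theorem 3

(i) If $\sum\eta_k^2<\infty$, then (7) shows that $V_n(u)+2\sigma^2\sum_{k>n}\eta_k^2$ is a nonnegative supermartingale. Hence $B_n\Delta_n$ is a.s. bounded, as in [1].

Conversely, suppose that $S_n\to\infty$. Then $n\eta_n\ge A_n/3$ for infinitely many $n$. Otherwise $A_n-A_{n-1}\le A_n/(3n)$ for all large $n$, which gives $A_n=\mathcal O(n^{1/3})$ and $\eta_n=\mathcal O(n^{-2/3})$, a contradiction. Since $\inf n^2\gamma_n>0$, we have $A_n\to\infty$, and $\varepsilon_n=1/(n\eta_n)$ is bounded. Theorem 1 applies to this sequence, which has the order of $1/(n^2\gamma_n)$.

(ii) Suppose that the series converges. Take $\gamma_n=b\,(\sum_{k\ge n}k^{-5}\varepsilon_k^{-2})^{1/2}$, with $b>0$ such that $2L\gamma_1\le1$. Then

$$n^2\gamma_n\ge\frac b{2\varepsilon_n},\qquad\sum_nn^2\gamma_n^2\le b^2\sum_k(k\varepsilon_k)^{-2}<\infty,$$

and part (i) gives $\Delta_n=\mathcal O(\varepsilon_n)$ a.s.

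Now suppose that the series diverges, and fix the steps. Hardy's inequality gives

$$\sum_n\Big(\frac{A_n}{nS_n}\Big)^2\le\sum_n\Big(\frac1n\sum_{k\le n}\frac{\eta_k}{S_k}\Big)^2\le4\sum_k\frac{\eta_k^2}{S_k^2}\le4\sum_k\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big)\le4.$$

Therefore $\liminf\varepsilon_nA_n/S_n=0$. If $A_n\to\infty$, Theorem 1 applies.

If $(A_n)$ is bounded, take $F=L\psi(\|\cdot\|)$ in (3). By (9) and (10), $x_n$ is within $L\sup_kA_k$ of a centered Gaussian vector whose variance is bounded below. So $\Delta_n$ does not even tend to $0$ in probability. ∎

## 4. BEHAVIOR IN THE LONG RUN

We now prove parts (i) and (iii) of Theorem 2. We first show that the iterates are close to a low sublevel set, compared with their typical range $\sqrt{\log n}$. We then convert this into a bound on the error.

Translate the problem so that $0$ is a minimizer. Let $d=\dim\mathsf X$, and let $e_k$ be the gradient noise at step $k$. Here $\eta_k=\gamma_1t_k^{-1/2}$ and $B_k=\gamma_1t_k^{1/2}$.

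### 4.1. Distance to the sublevel sets

Let $V_n^*=\max_{k\le n}V_k(0)$. By (7) and induction, it has finite moments of all orders. For $p\ge2$, summing (7) and using the Burkholder–Davis–Gundy and Minkowski inequalities gives

$$\|V_n^*\|_{L^p}\le C_p\Big(S_n+\sqrt{S_n\|V_n^*\|_{L^p}}\Big),\qquad\text{hence}\qquad\|V_n^*\|_{L^p}=\mathcal O(\log n).\tag{15}$$

Define

$$N_m=2^{2^m},\quad J_m=\{N_{m-1},\dots,N_{m+1}\},\quad\mathcal C_m=\{\Delta\le1/N_m\},\quad\Gamma_m=2^{-m/2}\sqrt{V^*_{N_{m+1}}}.$$

By (15), $(\Gamma_m)$ is bounded in every $L^p$. So a.s. $\Gamma_m\le m$ for all large $m$. For $k\in J_m$, we have $\|x_k\|\le2^{m/2}\Gamma_m$, and $B_k$ is at least a constant times $N_{m-3}^2$. Consequently, a.s. for all large $m$, $x_k\in\mathcal C_{m-3}$ for every $k\in J_m$.

We claim that

$$D_m:=\max_{k\in J_m}\operatorname{dist}(x_k,\mathcal C_{m+1})=o(2^{m/2})\quad\text{a.s.}\tag{16}$$

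The sets $\widehat{\mathcal C}_m=2^{-m/2}\mathcal C_m$ are closed and convex, contain $0$, and decrease with $m$. Fix $\delta>0$. Whenever the set

$$\{x\in\widehat{\mathcal C}_{m-3}:\operatorname{dist}(x,\widehat{\mathcal C}_{m+1})\ge\delta\}$$

is nonempty, let $u_m$ be one of its points of least norm. If $m'\ge m+4$, then $u_{m'}\in\widehat{\mathcal C}_{m+1}$, so $\|u_m-u_{m'}\|\ge\delta$. The points $u_m$ thus form four $\delta$-separated families in dimension $d$. It follows that $\sum_m(1+\|u_m\|)^{-d-1}<\infty$, and Markov's inequality gives $\sum_m\mathbb P(\Gamma_m\ge\|u_m\|)<\infty$.

For large $m$, the inequality $D_m\ge\delta2^{m/2}$ puts some $2^{-m/2}x_k$ in the set above, and so forces $\Gamma_m\ge\|u_m\|$. The Borel–Cantelli lemma proves (16).

Under the hypotheses of (iii), the distance to $\arg\min H$ is bounded on $\{\Delta\le1\}$. Indeed, these two sets have the same recession cone [12, Theorem 8.7]. They are therefore both bounded, or they are intervals with the same infinite ends. In this case $D_m=\mathcal O(1)$ a.s.

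### 4.2. From distances to values

Fix $m$. As in the analysis of the deterministic FISTA [11], we combine the Lyapunov function with the mechanical energy. For $k\in J_m$, define $Y_k\ge1$ by

$$Y_k^2=1+4B_k\Delta_k+\operatorname{dist}(z_k,\mathcal C_{m+1})^2+\|v_k\|^2.$$

Let $k-1,k\in J_m$, and let $u$ be the projection of $z_{k-1}$ on $\mathcal C_{m+1}$. We add (6) at $u$ to (6) at $x_{k-1}$, and use three estimates.

- Since $t_k-t_{k-1}\le1/2$, we have $B_k-B_{k-1}\le\eta_k/3$. Also $\eta_k\ge B_{k-1}/k$. Hence $4B_k-2\eta_k\le4B_{k-1}(1-\frac1{6k})$.
- By (5), $\|z_{k-1}-x_{k-1}\|^2\le(1-\frac1k)\|v_{k-1}\|^2$ and $\|z_{k-1}-u\|^2\le2\|v_{k-1}\|^2+2D_m^2$.
- Since $k\le N_{m+1}$, we have $\eta_k\Delta(u)\le\gamma_1/k$.

With $b_m=(1+12\gamma_1+2D_m^2)^{1/2}$ and $g_k=2z_{k-1}-u-x_{k-1}$, the result is

$$Y_k^2-Y_{k-1}^2\le\frac{b_m^2-Y_{k-1}^2}{6k}-2\eta_k\langle e_k,g_k\rangle+4\eta_k^2\|e_k\|^2.$$

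Concavity of the square root gives

$$Y_k-Y_{k-1}\le\frac{b_m^2-Y_{k-1}^2}{12kY_{k-1}}+\zeta_k,\qquad\zeta_k=-\eta_k\frac{\langle e_k,g_k\rangle}{Y_{k-1}}+2\eta_k^2\|e_k\|^2.\tag{17}$$

Let $\omega_m$ be the maximum of $|\sum_{i<k\le i'}\zeta_k|$ over $i,i'\in J_m$ with $i\le i'\le2i$. The vector $g_k/Y_{k-1}$ is predictable and has norm at most $\sqrt2$. The sum of $\eta_k^2$ over a dyadic block $(2^q,2^{q+1}]$ is bounded uniformly in $q$. By the Burkholder–Davis–Gundy and Minkowski inequalities, the largest absolute partial sum of $(\zeta_k)$ within a block is therefore bounded in every $L^p$, uniformly in the block and in $m$.

There are fewer than $2^{m+1}$ blocks in $J_m$, and each sum defining $\omega_m$ meets at most two. Thus $\mathbb E\omega_m^p\le C_p2^m$ for every $p\ge2$. By the Borel–Cantelli lemma, a.s. $\omega_m^2=o(2^{\theta m})$ for every $\theta>0$.

Set $\Theta=32(b_m+\omega_m)$, and suppose that $Y_k\ge\Theta$ for $i\le k<i'$. The drift in (17) is then at most $-\Theta/(16k)$ for $i<k\le i'$. Moreover,

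$$\sum_{i<k\le i'}\frac1k\ge\frac12\log_2\frac{i'}i,\qquad\sum_{i<k\le i'}\zeta_k\le\omega_m\Big(1+\log_2\frac{i'}i\Big).$$

Since $b_m\ge1$, we conclude that

$$Y_{i'}\le Y_i+\omega_m-\log_2(i'/i).\tag{18}$$

Take $m$ large. Then $Y_{N_{m-1}}^2\le1+6m^22^m$, while $\log_2(N_m/N_{m-1})=2^{m-1}$. So (18) is impossible for $(i,i')=(N_{m-1},N_m)$, and $Y_k<\Theta$ for some $k\in J_m$ with $k<N_m$.

Given $n\in[N_m,N_{m+1}]$, let $i-1$ be the last index before $n$ at which $Y<\Theta$. For large $m$ we have $b_m^2\le N_{m-1}$, so (17) gives $Y_i\le\Theta+1+\omega_m$. Then (18) gives $Y_n\le34(b_m+\omega_m)$. Hence, a.s.,

$$\max_{N_m\le n\le N_{m+1}}B_n\Delta_n=\mathcal O(1+D_m^2+\omega_m^2).$$

In this range, $2^m\le\log_2n$ and $B_n\asymp\sqrt n$. The bounds on $D_m$ from Section 4.1 prove (iii) and the a.s. statement in (i). By (15), $B_n\Delta_n/\log n$ is bounded in $L^2$, so it also tends to $0$ in expectation. ∎

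## 5. APPENDIX

### 5.1. Proof of Lemma 4

Write $y=y_{k-1}$, $\gamma=\gamma_k$ and $e=e_k$. The vector $(y-x_k)/\gamma-\nabla F(y)-e$ belongs to $\partial G(x_k)$. For $x\in\operatorname{dom}H$, convexity and smoothness give

$$F(x_k)\le F(x)+\langle\nabla F(y),x_k-x\rangle+\tfrac L2\|x_k-y\|^2.$$

Adding the subgradient inequality for $G$, we get

$$2\gamma(H(x_k)-H(x))+\|x_k-x\|^2\le\|y-x\|^2-(1-L\gamma)\|x_k-y\|^2-2\gamma\langle e,x_k-x\rangle.$$

Now $L\gamma\le1/2$ and $-2\gamma\langle e,x_k-y\rangle\le\frac12\|x_k-y\|^2+2\gamma^2\|e\|^2$. Therefore

$$2\gamma(H(x_k)-H(x))+\|x_k-x\|^2\le\|y-x\|^2-2\gamma\langle e,y-x\rangle+2\gamma^2\|e\|^2.$$

When $G=0$, the choice $x=y$ gives the last claim of the lemma. For (6), take $x=(1-1/t_k)x_{k-1}+u/t_k$. By (5), $t_k(x_k-x)=z_k-u$ and $t_k(y-x)=z_{k-1}-u$. Multiply the inequality by $t_k^2$ and use the convexity of $H$. ∎

### 5.2. Proof of Lemma 6

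Let $a$ be the apex of $K$. Below, $C$ denotes constants that do not depend on $n$, $\kappa$ or $\Psi$. Set

$$R=R_n,\qquad\rho=(\kappa^2/22)^2,\qquad m=\big\lceil A_n^2/(\rho R)^2\big\rceil.$$

Since $R_n=o(A_n)$, $m$ tends to infinity with $n$. If $m\le n$, then (8) gives

$$S_n-S_m\le4\rho^2R^2.\tag{19}$$

**Choice of $l$.** We work under $\mathbb P_\Phi$. By (7) with $u=a$, and by (5), $\mathbb E\|z_k-a\|$ and $\mathbb E\|y_k-a\|$ are at most $CR$ for $k\le n$.

The cone $K-a$ contains a ball of some radius $\alpha>0$ around a unit vector $\nu$. By (12), $\alpha\|\nabla\Phi\|\le-\langle\nabla\Phi,\nu\rangle$. With $\pi_k=\eta_k\|\nabla\Phi(y_{k-1})\|$, this yields

$$\sum_{k\le n}\mathbb E\pi_k\le\alpha^{-1}\mathbb E\langle z_n,\nu\rangle\le CR.$$

The velocities satisfy

$$v_k=(1-1/t_{k-1})v_{k-1}-\eta_k\nabla\Phi(y_{k-1})-\eta_k\xi_k,$$

where the first term is absent for $k=1$. Split $v_k=v_k'+v_k''$ into the parts driven by the gradients and by the noise. Then

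$$\|v_k'\|\le(1-1/t_{k-1})\|v'_{k-1}\|+\pi_k,\qquad\mathbb E\|v_k''\|^2\le(1-1/t_{k-1})\mathbb E\|v''_{k-1}\|^2+2\eta_k^2.$$

Summing gives $\sum_{k\le n}\|v_k'\|/t_k\le\sum_{k\le n}\pi_k$ and $\sum_{k\le n}\mathbb E\|v_k''\|^2/t_k\le2R^2$. Since $t_k\le k$,

$$\sum_{k\le n}\frac{q_k}k\le C,\qquad q_k:=\mathbb E\Big[\frac{\|v_k'\|}R+\frac{\|v_k''\|^2}{R^2}+\frac{t_k\pi_k}R\Big].\tag{20}$$

Let $Z_k=\|v_k\|+\sqrt{2B_k\Phi(x_k)}$. The last claim of Lemma 4 and the convexity of $\Phi$ give

$$B_k\Phi(x_k)\le t_k\pi_k\|y_{k-1}-a\|+\eta_k^2\|\xi_k\|^2.$$

By the Cauchy–Schwarz inequality, $\mathbb EZ_k\le C(q_k+\sqrt{q_k})R+2\eta_k$.

Let $M\ge3$ be an integer. If $n\le Mm$, set $l=n$. Otherwise, (20) provides a deterministic $l\in(m,Mm]$ with $q_l\le C/\log(M/2)$, and (19) gives $\eta_l\le2\rho R$. Fix $M$ large enough, independently of $n$, so that in this second case $\mathbb EZ_l\le5\rho R$. Then

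$$\mathbb P_\Phi\big(Z_l>\sqrt\rho\,R\big)\le5\sqrt\rho.\tag{21}$$

In both cases, $\min(m,n)\le l\le Mm$, so $l\to\infty$. Set $\delta=\rho^2/\sqrt M$ and $\lambda=\delta R/A_n$.

**Proof of (a).** Given the past, $x_k$ is Gaussian with covariance $\gamma_k^2I_2$ under both laws, and the two means differ by at most $\gamma_k\lambda$. The Kullback–Leibler divergence up to time $l$ is therefore at most $l\lambda^2/2$. For large $n$, we have $m\le2A_n^2/(\rho R)^2$, so this divergence is at most $M\delta^2/\rho^2=\rho^2$. By Pinsker's inequality, the total variation distance is at most $\rho\le\kappa$.

**Proof of (b).** There is nothing to prove if $l=n$, so assume that $m<l<n$. We work under $\mathbb P_{\Phi+\Psi}$, and view the iterates as a run on $\Phi$ with errors $e_k=\xi_k+\nabla\Psi(y_{k-1})$.

Let $u$ be the projection of $x_l$ on $K$, and let $V_k=2B_k\Phi(x_k)+\|z_k-u\|^2$. For $k>l$, taking the conditional expectation given the past in (7) yields

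$$\mathbb E_{k-1}V_k\le\big(\sqrt{V_{k-1}}+2\lambda\eta_k\big)^2+4\eta_k^2.$$

By Jensen's inequality and the triangle inequality in $\mathbb R^2$, the process

$$W_k=\sqrt{V_k+4(S_n-S_k)}+2\lambda(A_n-A_k),\qquad l\le k\le n,$$

is a nonnegative supermartingale. It dominates $\|z_k-u\|$.

Consider the event that $Z_l\le\sqrt\rho\,R$ and $\operatorname{dist}(x_l,K)\le\delta R$, which is determined at time $l$. On this event, (5) and (19) give

$$W_l\le Z_l+\delta R+4\rho R+2\delta R\le8\sqrt\rho\,R.$$

By the maximal inequality for nonnegative supermartingales, $\max_{l\le k\le n}\|z_k-u\|\le\kappa R/2$ with conditional probability at least $1-16\sqrt\rho/\kappa$. The point $x_n$ is a convex combination of $x_l,z_{l+1},\dots,z_n$, and $\|x_l-u\|\le\delta R\le\kappa R/2$. In that case, therefore, $\|x_n-x_l\|\le\kappa R$.

Finally, $Z_l$ is a function of $(x_{l-1},x_l)$. By the proof of (a), the bound (21) holds under $\mathbb P_{\Phi+\Psi}$ up to an additional $\rho$. The probability in (b) is thus at most

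$$5\sqrt\rho+\rho+16\sqrt\rho/\kappa\le22\sqrt\rho/\kappa=\kappa.\qquad∎$$
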